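# THE ATTENTION DEPTH OF STRATEGIC IN-CONTEXT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Transformers can learn to play zero-sum games in context from their own actions and rewards. Existing constructions use a number of layers proportional to the number of rounds, so higher accuracy requires a new and larger model. This work asks what one fixed Transformer, without positional encoding, can achieve as its context grows. We show that two attention layers are necessary and sufficient for polynomial convergence in matrix games. An explicit Transformer with two layers and three heads converges in self-play to a Nash equilibrium of every zero-sum matrix game, almost surely, in the last iterate, and at a polynomial rate. With one attention layer, whatever the width and feed-forward depth, the duality gap almost surely exceeds $c/\log t$ infinitely often, for almost every fully mixed game with small stakes. In Markov games, no fixed Transformer of any depth converges to equilibrium in general, even with two states.

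## 1 INTRODUCTION

In in-context reinforcement learning, a Transformer with frozen weights reads its interaction history and outputs its next policy (Lin et al., 2024). Shi et al. (2024) brought this paradigm to zero-sum games. Their Transformers realize V-learning, and an external procedure then samples from past policies to produce an approximate equilibrium. The paper *Provable Strategic In-Context Learning of Transformers*, cited below as PSICL, removes the sampler by approximating online mirror descent, so that the last output is itself the answer.

Both constructions unroll a recursive algorithm. They need $\Theta(T)$ layers for $T$ rounds and assume a subnetwork that divides exactly. PSICL interprets the growth of its construction as a tradeoff between accuracy and model size, but proves no lower bound. In deployment, moreover, the model is fixed and only the context grows. This leads to our question:

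**How many attention layers does one fixed Transformer need in order to keep converging to equilibrium?**

We keep the layers and the position-free embedding of PSICL. Our results are as follows.

1. **Two layers suffice.** A Transformer with two attention layers, three heads and dimension $3A+3$, where $A$ is the number of actions, converges polynomially fast in every zero-sum matrix game under bandit feedback. Its weights do not depend on the payoffs, the horizon or the accuracy.

2. **One layer does not.** Every pair of Transformers with one attention layer is limited to the rate $1/\log t$ on almost all games in a nonempty open set. The bound holds with probability one and allows non-smooth policies.

3. **The tradeoff is real in Markov games.** A fixed pair of Transformers of any depth has a positive error floor on almost every game in a simple two-state family.

## 2 RELATED WORKS

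**Provable In-context Learning** The closest works are Shi et al. (2024) and PSICL. Park & Ozdaglar (2026) obtain smoothed fictitious play from one attention layer, with full-information feedback, horizon-dependent weights and guarantees for averaged play. Depth separations are known for prediction tasks (Cole et al., 2025). Blumer et al. (2026) study a fixed Transformer that generates text indefinitely. They reduce one position-free layer to a stochastic approximation with Markov noise, and our lower bound starts from the same reduction.

**Learning in Zero-sum Games** Under bandit feedback, Cai et al. (2023) and Fiegel et al. (2026) prove last-iterate rates $\tilde O(t^{-1/8})$ and $\tilde O(t^{-1/4})$ uniformly over games. Their algorithms use step-size schedules and divide by the probabilities of past actions, which our tokens do not record. Our rule is closer to the urn model of Erev & Roth (1998). Beggs (2005) proves that its strategies converge in constant-sum games with a unique equilibrium, if that equilibrium is pure or the game is $2\times2$. Stabilizing replicator dynamics by mutation toward a reference policy is an existing idea (Abe et al., 2022; 2023), as is learning more slowly when winning (Bowling & Veloso, 2002). We combine them in a form that attention computes exactly.

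**Obstructions to Convergence** Zero-trace Jacobians are a known obstruction for uncoupled dynamics, and auxiliary states can remove it (Hart & Mas-Colell, 2003; Shamma & Arslan, 2005; Toonsi & Shamma, 2025). Pemantle (1990) shows that noisy processes avoid linearly unstable points. Those arguments require differentiability, which ReLU policies can lack at the equilibrium, and they give no rate at a neutrally stable point. Muthukumar et al. (2020) prove non-convergence for a class of mean-based no-regret learners. We assume no regret property.

## 3 PRELIMINARY

### 3.1 TWO-PLAYER ZERO-SUM GAME

A game is a matrix $G\in[0,1]^{A\times B}$ with value $v^*$. Actions $(a,b)$ produce a fresh random reward $r\in[0,1]$ with mean $G_{ab}$. The max player observes only $(a,r)$, and the min player only $(b,1-r)$. The duality gap of mixed policies $x,y$ is
$$\mathrm{Gap}_G(x,y)=\max_a(Gy)_a-\min_b(G^\top x)_b .$$

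For $A=B\ge2$, let $\mathcal G_{\rm mix}$ be the open set of $G\in(0,1)^{A\times A}$ whose equilibrium is unique and fully mixed. The *stakes* of $G$ are $\max G_{ab}-\min G_{ab}$. The set $\mathcal G_{\rm mix}$ contains games with arbitrarily small stakes, such as $\frac12\mathbf 1\mathbf 1^\top+sI$ for small $s>0$.

### 3.2 ALGORITHMS INDUCED BY TRANSFORMERS

**Embedding Mappings** Position 1 holds a fixed start token, and rounds are numbered $2,3,\dots$. Position $t\ge2$ holds $h_t=h(w_t)\in\mathbb R^d$, where $w_t$ is the player's observation in round $t$. The map $h$ is arbitrary but does not depend on $t$.

**Transformer Components** Let $\sigma$ be the ReLU, and absorb the factor $1/\sqrt d$ into the weights. A masked attention layer computes
$$h_i\leftarrow h_i+\sum_m\frac1i\sum_{j\le i}\sigma(\langle K_mh_i,Q_mh_j\rangle)\,V_mh_j .$$
As in PSICL, we also allow two kinds of token-wise layers:
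$$h\leftarrow h+W_1\sigma(W_2h),\qquad h\leftarrow h+\sum_m\sigma(\langle K_mh,Q_mh\rangle)V_mh .$$

**Definition 3.1** *A Transformer consists of an embedding, finitely many such layers, and a readout. The readout applies a linear map at the last position, followed by either softmax or Euclidean projection onto the simplex. The attention depth is the number of masked attention layers.*

We write $x_t,y_t$ for the players' outputs on their first $t$ tokens. The actions of round $t+1$ are drawn independently from these outputs.

PSICL uses the softmax readout, and Shi et al. (2024) use the projection. A fixed Transformer has bounded logits, so with softmax it cannot converge even to a dominant action. Our construction therefore uses the projection. Our lower bounds cover both readouts.

## 4 MAIN RESULTS

### 4.1 REALIZING A CONVERGENT RULE WITH TWO LAYERS

A layer cannot read the policies that the network output at earlier positions. We therefore use a rule with no recursion on policies. Let $e_j$ be the one-hot vector of the player's action in round $j$, and let $r_j$ be that player's observed reward. For the start token, set $e_1=\mathbf 1/A$ and $r_1=1/2$.

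---
**Algorithm 1** Repeat or resample

1. For each $j\le t$, compute $\bar x_j=\frac1j\sum_{i\le j}e_i$ and $\bar r_j=\frac1j\sum_{i\le j}r_i$.
2. Set $\theta_j=\eta\,(2+r_j-2\bar r_j)\in[0,\frac14]$, where $\eta=\frac1{12}$.
3. Output $x_t=\frac1t\sum_{j\le t}\big[\theta_je_j+(1-\theta_j)\bar x_j\big]$.
---

Each past round votes partly for the action taken in that round and partly for the action frequencies at that time.

**Theorem 4.1** *There is a Transformer with $d=3A+3$, two masked attention layers with three heads in total, no other layers, and all weights in $[-1,1]$, whose output equals that of Algorithm 1 on every context of every length.*

### 4.2 IN-CONTEXT LEARNING CAPABILITY IN ZERO-SUM GAMES

**Theorem 4.2** *Let both players use the Transformer of Theorem 4.1. In every game $G$, almost surely, $(x_t,y_t)$ converges to a Nash equilibrium $(x^*,y^*)$ and*
$$\|(x_t,y_t)-(x^*,y^*)\|+\mathrm{Gap}_G(x_t,y_t)=O(t^{-c}).$$
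*The exponent $c>0$ depends only on $G$ and $(x^*,y^*)$. The implied constant is random.*

The equilibrium need not be unique or interior. The next theorem shows that the second layer cannot be replaced by more heads, more width or more token-wise layers.

**Theorem 4.3** *Let $A=B\ge2$ and let rewards be Bernoulli. For every pair of Transformers of attention depth at most one, there is $\Delta_0>0$ with the following property. For Lebesgue-almost every $G\in\mathcal G_{\rm mix}$ with stakes below $\Delta_0$, there is $c>0$ such that*
$$\limsup_{t\to\infty}\ (\log t)\,\mathrm{Gap}_G(x_t,y_t)\ \ge\ c\qquad\text{almost surely.}$$

The idea is as follows. One layer sees only token frequencies and the last token. At a mixed equilibrium all actions earn the same reward, so a convergent player must reproduce its own action frequencies. This forces the dynamics of those frequencies to preserve volume to first order. At distance $\varepsilon$ from equilibrium, volume shrinks at rate only $O(\varepsilon)$ per unit of $\log t$. The main technical step is to show that the discrete, non-smooth process cannot concentrate on exceptional fast trajectories.

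**Remark 4.1** *Theorems 4.2 and 4.3 identify two as the least attention depth that gives polynomial last-iterate convergence in all games. The improvement over earlier constructions is in model size, from depth $\Theta(T)$ to the optimal constant. Our rate depends on the game and does not improve the uniform rates of unrestricted algorithms.*

### 4.3 EXTENSION TO MARKOV ZERO-SUM GAMES

Consider Markov games with two states and Bernoulli rewards with means $G^1,G^2\in\mathcal G_{\rm mix}$. The next state is 1 with probability $p\in(0,1)$, regardless of the current state and actions. These games satisfy the irreducibility assumption of PSICL.

Tokens are $w_t=(s_t,a_t,r_t,s_{t+1})$, so $(x_t,y_t)$ is played in state $s_{t+1}$. Since actions do not affect transitions, the Markov duality gap at a state is at least the gap in that state's matrix game.

**Theorem 4.4** *For every pair of Transformers, of any attention depth, and almost every $(p,G^1,G^2)$, there is $c>0$ such that*
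$$\limsup_{t\to\infty}\mathrm{Gap}_{G^{s_{t+1}}}(x_t,y_t)\ge c\qquad\text{almost surely.}$$

Here a convergent player must reproduce its action frequencies conditional on the state, which requires dividing by the state's frequency. Without a division oracle, the size must therefore grow if the error is to vanish.

**Remark 4.2** *Theorems 4.3 and 4.4 use the architecture only through Lemma C.1. That lemma, and hence both theorems, also holds for softmax attention.*

## 5 CONCLUSION

In matrix games, one small Transformer reaches every accuracy, and the second attention layer separates polynomial from at best logarithmic convergence. In Markov games, no fixed Transformer suffices. These results concern what the architecture can express, and we do not show that pre-training finds our weights. The lower bounds rely on the absence of positional encoding. We leave open whether Theorem 4.3 holds at all stakes, and whether a fixed Transformer can achieve a polynomial rate uniformly over games.

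## A PROOF OF THEOREM 4.1

Use the six-block embedding $h_j=[1,e_j,r_j,0_A,0,0_A]$.

**Step 1** The first layer has one head with constant score 1. Its value matrix copies blocks two and three into blocks four and five. The result is $[1,e_j,r_j,\bar x_j,\bar r_j,0_A]$.

**Step 2** Both $\theta_j$ and $1-\theta_j$ are nonnegative and are linear in this vector. The second layer has two heads with these scores, with $K_m$ reading the constant coordinate. Their value matrices copy $e_j$ and $\bar x_j$, respectively, into block six. At position $t$, that block equals $x_t$. It lies in the simplex, so the projection leaves it unchanged. $\square$

## B PROOF OF THEOREM 4.2

Throughout the appendices, $c$ and $C$ are positive constants that may change from line to line.

Let $z=(x,\bar x,y,\bar y,\bar r)$, where $\bar r$ is the max player's average reward. Put
$$u=Gy,\qquad v=x^\top Gy,\qquad \mu=1-\eta(2+v-2\bar r)\in[\tfrac34,1].$$
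Primes denote the min player's quantities. They are obtained by replacing $(x,\bar x,u,v,\bar r,v^*)$ with $(y,\bar y,\mathbf 1-G^\top x,1-v,1-\bar r,1-v^*)$. Define a vector field $f$ by
$$\dot x_a=\eta x_a(u_a-v)+\mu(\bar x_a-x_a),\qquad \dot{\bar x}=x-\bar x,\qquad \dot{\bar r}=v-\bar r, \tag{1}$$
and the corresponding equations for $y,\bar y$. Its flow $\Phi_\tau$, $\tau\ge0$, preserves the compact state space. Taking conditional expectations in Algorithm 1 gives
$$z_{t+1}-z_t=\frac{f(z_t)+\xi_{t+1}+O(1/t)}{t+1}, \tag{2}$$
where the $\xi_t$ are bounded martingale differences. Azuma's inequality, the Borel–Cantelli lemma and Gronwall's inequality give the usual tracking estimate (Benaïm, 1999). Almost surely, for every fixed $K$,
$$\max_{t\le s\le Kt}\|z_s-\Phi_{\log(s/t)}(z_t)\|=O(t^{-1/3}). \tag{3}$$

Define
$$\delta=\bar r-v^*,\qquad \alpha=1-\eta\delta,\qquad \beta=1-2\eta+\eta\bar r,$$
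$$\ell_a=\log(x_a/\bar x_a),\qquad L_a=\alpha\log x_a+\beta\log\bar x_a\le0 .$$
The sum $\alpha+\beta$ is constant. For an equilibrium $(x^*,y^*)$, let
$$V=\eta^2\delta^2-\sum_ax_a^*L_a-\sum_by_b^*L_b'\ \ge0,\qquad g=x^{*\top}Gy-x^\top Gy^*\ \ge0,$$
where the sums run over the supports of $x^*$ and $y^*$.

**Lemma B.1** *Along (1), wherever the functions involved are finite,*
$$\dot L_a\ge\alpha\eta(u_a-v)-\tfrac12\eta^2\delta^2+\tfrac16\ell_a^2, \tag{4}$$
$$-\dot V\ge W:=\eta^2\delta^2+\tfrac\eta2g+\tfrac16\sum_ax_a^*\ell_a^2+\tfrac16\sum_by_b^*(\ell_b')^2 . \tag{5}$$
*Also $-\dot V\le CW$ on any set where the $\ell_a,\ell'_b$ appearing in (5) are bounded.*

**Proof:** Let $\psi(\ell)=e^\ell-1-\ell\ge0$. Since $\mu=\beta-\eta(v-\bar r)$,
$$\begin{aligned}\dot L_a&=\alpha\eta(u_a-v)+\alpha\mu(e^{-\ell_a}-1)+\beta(e^{\ell_a}-1)-\eta(v-\bar r)\ell_a\\&=\alpha\eta(u_a-v)+\alpha\mu\,\psi(-\ell_a)+\beta\,\psi(\ell_a)+\eta\delta\mu\,\ell_a .\end{aligned}$$
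We have $\alpha\mu,\beta\ge\frac23$, $\psi(\ell)+\psi(-\ell)\ge\ell^2$, and $|\eta\delta\mu\ell|\le\frac12(\eta^2\delta^2+\ell^2)$. This proves (4).

Write $g=g_1+g_2$, where $g_1=x^{*\top}Gy-v^*\ge0$ and $g_2=v^*-x^\top Gy^*\ge0$. Then
$$x^{*\top}u-v=g_1-(v-v^*),\qquad y^{*\top}u'-v'=g_2+(v-v^*).$$
Since $\alpha'-\alpha=2\eta\delta$,
$$\alpha\eta(x^{*\top}u-v)+\alpha'\eta(y^{*\top}u'-v')-2\eta^2\delta(v-\bar r)=\eta(\alpha g_1+\alpha'g_2)+2\eta^2\delta^2 .$$
Combining this with (4) for both players gives (5). The reverse bound follows from the exact formula for $\dot L_a$, because $\psi(\ell)\le C\ell^2$ for bounded $\ell$. $\square$

The next lemma controls the noise near the boundary, where the logarithms are singular.

**Lemma B.2** *Let $H$ be one of $L_a$, $L'_b$, $\delta^2$, or a coordinate of $z$. Almost surely,*
$$H(z_t)-\sum_{s<t}\frac{\dot H(z_s)}{s+1}$$
*converges to a finite limit and is within $O(t^{-1/7})$ of that limit.*

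**Proof:** The start token gives $x_{t,a}\ge3/(4At)$, so $\sum_tx_{t,a}=\infty$. By Lemma E.2 and $\theta_j\le\frac14$, for all $t$ beyond a random $t_0$,
$$\bar x_{t,a}\ge\frac3{4t}\sum_{j<t}x_{j,a},\qquad x_{t,a}\ge\frac3{4t}\sum_{j<t}\bar x_{j,a},\qquad \frac3{4t}\sum_{j<t}j^{-1/3}\ge t^{-1/3}.$$
Choose a random $\kappa>0$ with $x_{t,a},\bar x_{t,a}\ge\kappa t^{-1/3}$ for $t\le t_0$. Induction extends this bound to all $t$. The same holds for the min player.

Between $z_t$ and $z_{t+1}$, the first and second derivatives of $H$ are therefore $O(t^{1/3})$ and $O(t^{2/3})$. By (2),
$$H(z_{t+1})-H(z_t)=\frac{\dot H(z_t)}{t+1}+\zeta_{t+1}+O(t^{-4/3}),\qquad \zeta_{t+1}=\frac{\nabla H(z_t)^\top\xi_{t+1}}{t+1}.$$
The martingale differences $t^{1/7}\zeta_{t+1}$ have conditional variances $O(t^{-22/21})$, so their series converges almost surely. Summation by parts gives $\sum_{s\ge t}\zeta_{s+1}=O(t^{-1/7})$. $\square$

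Since $V\ge0$ and $\dot V\le-W$, it follows that almost surely, simultaneously for all equilibria,
$$V(z_t)\text{ has a finite limit},\qquad \sum_tW(z_t)/t<\infty. \tag{6}$$

Fix an equilibrium $(x^\circ,y^\circ)$ as in Lemma E.1, with supports $I,J$ and associated functions $V^\circ,W^\circ,g^\circ$. Then $g^\circ$ is at least a positive constant times the mass of $x$ outside $I$ plus the mass of $y$ outside $J$.

Let $\mathcal M$ be the set of states $(x,x,y,y,v^*)$ such that $x,y$ are supported in $I,J$, with $(Gy)_a=v^*$ on $I$ and $(G^\top x)_b=v^*$ on $J$. These states are rest points of (1).

**Lemma B.3** *Almost surely, $z_t$ converges to some $z^*=(x^*,x^*,y^*,y^*,v^*)\in\mathcal M$, where $(x^*,y^*)$ is an equilibrium with supports exactly $I,J$.*

**Proof:** By (3), the set of limit points is forward invariant. By (6), $V^\circ$ is finite and constant on it. Hence all coordinates in $I,J$ are positive there, and $W^\circ=0$ along every orbit in the set.

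It follows that $\bar r=v^*$, that $x,y$ are supported on $I,J$, and that $\bar x=x$ and $\bar y=y$. Such an orbit is constant, and (1) shows that it lies in $\mathcal M$.

Take two limit points, with policies $(x^1,y^1)$ and $(x^2,y^2)$. For small $\lambda\ge0$, the pair $(1-\lambda)(x^\circ,y^\circ)+\lambda(x^1,y^1)$ is an equilibrium. Its function $V$ therefore has the same value at both points. Differentiating this equality in $\lambda$, and using the equality at $\lambda=0$, gives
$$(\alpha+\beta)\,\mathrm{KL}(x^1\|x^2)+(\alpha'+\beta')\,\mathrm{KL}(y^1\|y^2)=0 .$$
So the limit point is unique.

If $(Gy^*)_a>v^*$ for some $a$, then (4) and Lemma B.2 give $L_a(z_t)\to+\infty$, contradicting $L_a\le0$. The min player's case is symmetric. $\square$

**Proof of Theorem 4.2:** It remains to prove the rate. From now on, $V,W,g$ refer to the limiting equilibrium. Put $U=V-V(z^*)$, so that
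$$U=\eta^2\delta^2+\alpha\,\mathrm{KL}(x^*\|x)+\beta\,\mathrm{KL}(x^*\|\bar x)+\alpha'\,\mathrm{KL}(y^*\|y)+\beta'\,\mathrm{KL}(y^*\|\bar y).$$

**Step 1: Unused actions.** Let $m_t$ be the total mass of $x_t,\bar x_t$ outside $I$ and of $y_t,\bar y_t$ outside $J$. Apply (6) to $W^\circ$, and Lemma B.2 to the coordinates of $\bar x,\bar y$. This gives $\sum_tm_t/t<\infty$. Also $m_t\le2U(z_t)$, because
$$\mathrm{KL}(x^*\|x)\ge-\log\sum_{a\in I}x_a\ge\sum_{a\notin I}x_a .$$

Suppose $(Gy^*)_a<v^*$. Along (1), the pair $(x_a,\bar x_a)$ solves a linear system with matrix
$$\begin{pmatrix}\eta(u_a-v)-\mu&\mu\\1&-1\end{pmatrix}.$$
At $z^*$ this matrix has negative trace and positive determinant. By (3), a suitable norm of the pair contracts by a fixed factor between times $\lfloor t/2\rfloor$ and $t$, up to an error $O(t^{-1/3})$. Only such actions, and their analogues for the min player, contribute to $g$. Hence $g(z_t)=O(t^{-c})$.

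**Step 2: Linearization.** Let $T_0$ be the space of tangent vectors that vanish outside $I,J$, and let $T_1\subset T_0$ be the tangent space of $\mathcal M$. The Jacobian $\mathcal J=Df(z^*)$ preserves $T_0$ and vanishes on $T_1$. On $T_0$, the function $U$ has zero gradient and a positive definite Hessian $Q$. Comparing quadratic terms in (5) gives
$$Q(w,\mathcal Jw)\le-c\big(w_{\bar r}^2+\|w_x-w_{\bar x}\|^2+\|w_y-w_{\bar y}\|^2\big),\qquad w\in T_0. \tag{7}$$

Let $w$ be a complex eigenvector whose eigenvalue has nonnegative real part. Applying (7) to its real and imaginary parts gives $w_{\bar r}=0$, $w_x=w_{\bar x}$ and $w_y=w_{\bar y}$. The equations for $\bar x,\bar y$ then force the eigenvalue to be zero. The remaining equations give $(Gw_y)_I=0$ and $(G^\top w_x)_J=0$. Thus $w$ lies in the complexification of $T_1$.

By (7) the linear flow is bounded, so the eigenvalue zero is semisimple. Therefore $T_0=T_1\oplus T_2$, where $T_2$ is invariant and $e^{\mathcal J\log2}$ contracts $T_2$ in a suitable norm.

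Write $z_t-z^*=w_1+w_2+w_3$, with $w_1\in T_1$, $w_2\in T_2$, and $w_3$ in a fixed complement of $T_0$. Then $\|w_3\|\le Cm_t$. Set $n_t=\|w_2\|$. Since the flow is smooth and fixes $\mathcal M$ pointwise,
$$\Phi_{\log2}(z_t)=z^*+w_1+\big(e^{\mathcal J\log2}+o(1)\big)(w_2+w_3).$$
By (3), for some $\gamma<1$ and all large $t$,
$$n_t\le\gamma\,n_{\lfloor t/2\rfloor}+Cm_{\lfloor t/2\rfloor}+O(t^{-1/3}). \tag{8}$$
Summing with weights $1/t$ shows that $\sum_t(n_t+m_t)/t<\infty$.

**Step 3: The rate.** Near $z^*$, the functions $\delta$, $\ell_a$ for $a\in I$, and $\ell'_b$ for $b\in J$ are smooth and vanish on $\mathcal M$. Lemma B.1 and Step 1 thus give
$$-\dot V(z_t)\le C(n_t+m_t)^2+O(t^{-c}).$$
Let $\rho_t=\sup_{s\ge t}(n_s+m_s)$. By Lemma B.2,
$$\frac{m_t}{2}\le U(z_t)\le C\sum_{s\ge t}\frac{(n_s+m_s)^2}s+O(t^{-c})\le o(1)\,\rho_t+O(t^{-c}). \tag{9}$$
Together, (8) and (9) give $\rho_t\le(\gamma+o(1))\rho_{\lfloor t/2\rfloor}+O(t^{-c})$. So $\rho_t$ decays polynomially, and by (9) so does $U(z_t)$.

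Pinsker's inequality gives the bound on the policies, and the gap is Lipschitz in the policies. All exponents above depend only on $G$ and $z^*$. $\square$

## C PROOF OF THEOREM 4.3

We first describe what a fixed Transformer computes on a long context.

**Lemma C.1** *Suppose tokens lie in a finite set $\mathcal W$, and let $\nu_t$ be the empirical distribution of $w_2,\dots,w_t$. Every Transformer has a map $F(\nu,w)$ with the following properties.*

1. *Each $F(\cdot,w)$ is Lipschitz on the simplex $\Delta(\mathcal W)$. At every point it agrees with one of finitely many maps, called pieces, that are real-analytic on a neighbourhood of $\Delta(\mathcal W)$.*
2. *For every token sequence and every $\nu\in\Delta(\mathcal W)$, we have $\limsup\|x_t-F(\nu,w_t)\|\le C\limsup\|\nu_t-\nu\|$.*
3. *If the attention depth is at most one, then $x_t=F(\nu_t,w_t)+O(1/t)$, uniformly over sequences.*

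**Proof:** Start from $H(w)=h(w)$. Apply token-wise layers directly, and replace each masked attention layer by
$$H(w)\leftarrow H(w)+\sum_m\sum_{w'}\nu(w')\,\sigma(\langle K_mH(w),Q_mH(w')\rangle)V_mH(w').$$
Let $F$ be the readout of the result. ReLU and the projection are continuous and piecewise affine, and all other operations are analytic. This proves part 1.

The hidden states are uniformly bounded. Let $d_t=\|h_t-H(w_t)\|$ be the error before a layer. The error after that layer is at most
$$C\Big(d_t+\frac1t\sum_{j=2}^td_j+\|\nu_t-\nu\|+\frac1t\Big).$$
Induction over layers proves part 2. Before the first masked attention layer all $d_j$ vanish, so taking $\nu=\nu_t$ proves part 3.

For softmax attention the proof is the same, since the normalizing sums are positive on the simplex. $\square$

**Lemma C.2** *The set $\mathcal G_{\rm mix}$ is open. Under each of the maps $G\mapsto(x^*,v^*)$ and $G\mapsto(y^*,v^*)$, null sets have null preimages. Moreover, $\|(x,y)-(x^*,y^*)\|\le C_G\,\mathrm{Gap}_G(x,y)$.*

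**Proof:** The linear system $Gy=v\mathbf 1$, $\mathbf 1^\top y=1$ is nonsingular, since otherwise there would be another equilibrium near $(x^*,y^*)$. The same holds for $G^\top$. This gives openness and smooth dependence on $G$.

For $(x,v)$ near $(x^*,v^*)$, add $v\mathbf 1^\top-x^\top G$ to every row of $G$. The new game has optimal policy $x$ and value $v$. So the first map is a submersion, and by symmetry so is the second. Finally, the gap is a nonnegative piecewise linear function on a polytope with a single zero. $\square$

**Reduction to an Urn** Let $\omega_t=(a_t,b_t,r_t)$, with $\omega_1$ arbitrary, and let $Z_t$ be the empirical distribution of $\omega_1,\dots,\omega_t$. Let $q(x,y)$ be the law of one round under policies $(x,y)$. Put $Z^*=q(x^*,y^*)$, which has full support. By Azuma's inequality, almost surely,
$$Z_t=\frac1t\sum_{s<t}q(x_s,y_s)+O(t^{-1/3}). \tag{10}$$
Write $F(Z,\omega)$ for the pair of maps from Lemma C.1, each applied to its player's marginal of $Z$ and part of $\omega$. Given the past, $\omega_{t+1}$ has law $P_{Z_t}(\omega_t,\cdot)+O(1/t)$, where $P_Z(\omega,\cdot)=q(F(Z,\omega))$.

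For each piece $F_i$ of the max player, consider the analytic map
$$(x,v)\mapsto F_i(x\otimes\mathrm{Ber}(v))-x .$$
It either vanishes identically or has a null zero set. Discard the games for which $(x^*,v^*)$ lies in one of these null sets, and do the same for the min player. By Lemma C.2, the discarded games form a null set.

If the gap tends to zero, then $Z_t\to Z^*$ by (10), and every outcome occurs infinitely often. This forces
$$F(Z^*,\omega)=(x^*,y^*)\quad\text{for all }\omega. \tag{11}$$
So the theorem holds when (11) fails, and we now assume (11). By continuity, every piece that the max player uses near $Z^*$ takes the value $x^*$ at $Z^*$. By our choice of $G$, it therefore satisfies
$$F_i(x\otimes\mathrm{Ber}(v))=x\quad\text{for all }x,v. \tag{12}$$
The same holds for the min player.

Near $Z^*$ the matrix $P_Z$ has positive entries. Let $p(Z)$ be its stationary law, which is Lipschitz in $Z$, and put $f(Z)=p(Z)-Z$.

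Split the tangent space of the simplex as $T\oplus T'$. Here $T$ is the image of $Dq^*:=Dq(x^*,y^*)$, and $T'$ consists of the vectors whose two action marginals vanish. Use $Dq^*$ to identify $T$ with the Euclidean space of policy perturbations $\xi=(\xi_x,\xi_y)$. Choose the Euclidean structure so that $T\perp T'$.

**Lemma C.3** *There is $\Delta_0>0$, depending only on the Transformers, such that if the stakes are below $\Delta_0$, then for almost every $Z$ near $Z^*$,*
$$Df(Z)=\begin{pmatrix}M&N\\0&-I\end{pmatrix}+O(\|Z-Z^*\|),\qquad \operatorname{tr}M=0,\quad\|M\|\le\tfrac12,\quad\|N\|\le C. \tag{13}$$
*The blocks $M,N$ may depend on $Z$.*

**Proof:** Differentiate the identity
$$p(Z)-Z^*=\sum_\omega p_\omega(Z)\big(q(F(Z,\omega))-Z^*\big).$$
By (11), this gives
$$Dp(Z)=Dq^*\sum_\omega p_\omega(Z)\,DF(Z,\omega)+O(\|Z-Z^*\|).$$
The main term has image in $T$, which gives the bottom row of (13).

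Almost everywhere, $DF$ equals the derivative of a piece in use. The direction $(\xi_x,0)$ changes the max player's marginal by $\xi_x\otimes\mathrm{Ber}(v^*)$. By (12), the derivative of that player's policy in this direction is $\xi_x+O(\|Z-Z^*\|\,\|\xi_x\|)$.

The direction $(0,\xi_y)$ changes the entries of that marginal by $\pm x_a^*(G\xi_y)_a$. Since $\xi_y$ sums to zero, $|(G\xi_y)_a|\le\Delta_0\|\xi_y\|_1$. The min player's case is symmetric.

After subtracting the identity, the top left block therefore has zero diagonal blocks, up to the stated error. Its off-diagonal blocks are bounded by $\Delta_0$ times a constant that depends only on $A$ and the Lipschitz constants in Lemma C.1. Take $\Delta_0$ small enough. $\square$

Next we compare the urn with a process that has a density. Set
$$t_k=k^3,\qquad Y_k=Z_{t_k},\qquad \tau_k=\log\frac{t_{k+1}}{t_k}\sim\frac3k,\qquad s_k=\frac{\sqrt{t_{k+1}-t_k}}{t_k}\asymp k^{-2}.$$
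Let $\mathbb E_k$ denote expectation given the first $t_k$ outcomes. Fix a small closed ball $\mathcal B$ around $Z^*$. Extend $p$ outside $\mathcal B$ by composing it with the projection onto $\mathcal B$, and let $\Phi_k$ be the time-$\tau_k$ flow of $f$.

**Lemma C.4** *There is a bounded, Lipschitz, uniformly positive definite matrix function $\Sigma$ such that, for large $k$ and $Y_k$ in the concentric ball of half the radius,*
$$Y_{k+1}=\Phi_k(Y_k)+S_k+R_k,$$
*where*
$$\mathbb E_kS_k=0,\quad \mathbb E_kS_kS_k^\top=s_k^2\Sigma(Y_k)+O(k^{-5}),\quad \mathbb E_k\|S_k\|^3=O(k^{-6}),\quad \mathbb E_k\|R_k\|=O(k^{-3}).$$

**Proof:** During the block $t_k\le t<t_{k+1}$, the state moves by $O(1/k)$ and stays in $\mathcal B$. We use the Poisson equation (Benveniste et al., 1990). For a function $\varphi$ of the outcome, let
$$\hat\varphi_Z=\sum_{j\ge0}\big(P_Z^j\varphi-p(Z)\varphi\big).$$
This is bounded and Lipschitz on $\mathcal B$, because the entries of $P_Z$ are bounded below. Put $B_t=(P_{Z_t}\hat\varphi_{Z_t})(\omega_t)$. Let $D_{t+1}$ be $\hat\varphi_{Z_t}(\omega_{t+1})$ minus its conditional mean. Then
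$$\varphi(\omega_{t+1})-p(Z_t)\varphi=D_{t+1}+B_t-B_{t+1}+O(1/t). \tag{14}$$
So partial sums of the left side within a block equal a martingale plus $O(1)$.

Take $\varphi$ to be the one-hot encoding, and set $S_k=t_k^{-1}\sum D_{t+1}$, summed over the block. Let $S_k^{\max}$ be the largest norm of its partial sums. Burkholder's inequality gives $\mathbb E_k(S_k^{\max})^3=O(k^{-6})$. The urn satisfies
$$Z_{t+1}-Z_t=\frac{f(Z_t)+\varphi(\omega_{t+1})-p(Z_t)}{t+1}.$$
Summation by parts and Gronwall's inequality give $\|R_k\|\le C(S_k^{\max}/k+1/t_k)$, which proves the bound on $R_k$.

Let $\Gamma(Z,\omega)$ be the covariance of $\hat\varphi_Z$ under $P_Z(\omega,\cdot)$, and let $\Sigma(Z)=\sum_\omega p_\omega(Z)\Gamma(Z,\omega)$. The conditional covariance of $D_{t+1}$ is $\Gamma(Y_k,\omega_t)+O(1/k)$. Applying (14) to $\Gamma(Y_k,\cdot)$ shows that its expected average over the block is $\Sigma(Y_k)+O(1/k)$. This gives the covariance of $S_k$.

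By (11), $\Sigma(Z^*)$ is the multinomial covariance of $Z^*$, which is positive definite on the tangent space. Take $\mathcal B$ small enough, and extend $\Sigma$ in the same way as $p$. $\square$

With independent standard Gaussian vectors $g_k$ in $T\oplus T'$, define the comparison chain
$$X_{k+1}=\Psi_k(X_k),\qquad \Psi_k(Z)=\Phi_k(Z)+s_k\Sigma(Z)^{1/2}g_k .$$
For $\varepsilon>0$, write $\varepsilon_k=\varepsilon/\log k$.

**Lemma C.5** *There is $\varepsilon>0$ such that, from every starting time and state, the event that $\|X_k-Z^*\|\le3\varepsilon_k$ for all large $k$ has probability zero.*

**Proof:** Almost surely, $s_k\|g_k\|\le k^{-3/2}$ for all large $k$. Fix a large $K$ and a noise sequence satisfying this bound for $k\ge K$. Let $\mathcal S$ be the set of states at time $K$ whose orbits stay within $3\varepsilon_k$ of $Z^*$ for all $k\ge K$. The variable $X_K$ has a density and is independent of $(g_k)_{k\ge K}$. It therefore suffices to show that $\mathcal S$ is null.

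Each $\Psi_k$ is bi-Lipschitz, since $\Psi_k-\mathrm{id}$ has Lipschitz constant $O(1/k)$. Integrating (13) along the flow shows that, almost everywhere in the ball of radius $3\varepsilon_k$,
$$D\Psi_k=I+\tau_k\begin{pmatrix}M&N\\0&-I\end{pmatrix}+R,\qquad\|R\|\le C_0\tau_k\varepsilon_k, \tag{15}$$
with $M,N$ as in (13). The constant $C_0$ does not depend on $\varepsilon$, provided $K$ is large. The matrices in (15) form a closed convex set. Hence, for any $Z,Z'$ in this ball, $\Psi_k(Z)-\Psi_k(Z')$ is such a matrix applied to $Z-Z'$.

Consider the cones
$$\mathcal C_k=\{(\xi,\zeta)\in T\oplus T':\ \|\zeta\|\le6C_0\varepsilon_k\|\xi\|\}.$$
For large $k$, a matrix in (15) sends $(\xi,\zeta)\in\mathcal C_k$ to a vector $(\xi^+,\zeta^+)$ with
$$\|\xi^+\|\ge(1-\tfrac23\tau_k)\|\xi\|,\qquad \|\zeta^+\|\le(1-\tfrac56\tau_k)\,6C_0\varepsilon_k\|\xi\| .$$
Since $\varepsilon_{k+1}/\varepsilon_k=1-o(\tau_k)$, this vector lies in $\mathcal C_{k+1}$.

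Fix an affine slice $E$ parallel to $T$. Let $\Pi_n:E\to T$ be the $T$-component of $\Psi_{n-1}\circ\dots\circ\Psi_K-Z^*$. Applying the cone property to differences shows that $\Pi_n$ is injective on $\mathcal S\cap E$.

Bi-Lipschitz maps preserve null sets. So, for almost every slice, the chain rule and (15) hold along the orbit of almost every point of $\mathcal S\cap E$. Along such an orbit, the image of $T$ at time $k$ is the graph of a linear map $T\to T'$ of norm at most $6C_0\varepsilon_k$. Step $k$ therefore multiplies the projected Jacobian determinant by
$$\det\big(I+\tau_kM+O(\tau_k\varepsilon_k)\big)\ge e^{-C_1\tau_k\varepsilon_k}.$$
Here we used $\operatorname{tr}M=0$, and $C_1$ does not depend on $\varepsilon$. Since $\sum_{k\le n}\tau_k\varepsilon_k\le3\varepsilon\log\log n+O(1)$, the area formula gives
$$c\,(\log n)^{-3C_1\varepsilon}\operatorname{vol}(\mathcal S\cap E)\le\operatorname{vol}\Pi_n(\mathcal S\cap E)\le C(\log n)^{-\dim T}.$$
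Choose $\varepsilon<1/(3C_1)$ and let $n\to\infty$. Almost every slice of $\mathcal S$ is null, and so $\mathcal S$ is null. $\square$

Small pathwise errors could move a process onto a null set. The next lemma rules this out by comparing probabilities.

**Lemma C.6** *For this $\varepsilon$, the event that $\|Y_k-Z^*\|\le\varepsilon_k$ for all large $k$ has probability zero.*

**Proof:** Let $\chi_k$ be a $[0,1]$-valued function with Lipschitz constant $1/\varepsilon_k$ that equals 1 within $2\varepsilon_k$ of $Z^*$ and 0 beyond $3\varepsilon_k$. For a horizon $n$, put
$$U_k(Z)=\mathbb E\Big[\prod_{j=k}^n\chi_j(X_j)\ \Big|\ X_k=Z\Big],\qquad U_{n+1}=1.$$
All constants below are independent of $n$.

**Step 1: $U_k$ is $Ck^{3/2}$-Lipschitz.** Start $X$ at $Z$ at time $k$. For a vector $d$, put $d_j=(2-j/k)_+\,d$. Compare the shifted process $(X_j+d_j)$ with the chain started at $Z+d$.

For $j<2k$, their Gaussian transitions from a common state have means that differ by $O(\|d\|/k)$ and covariances that differ by $O(s_j^2\|d\|)$. Each such step has relative entropy $O(k^2\|d\|^2)$. From time $2k$ on, the transitions agree.

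By Pinsker's inequality, the two path laws are within $O(k^{3/2}\|d\|)$ in total variation. The shift itself changes the product of cutoffs by $O(k\log k\,\|d\|)$. This proves the claim.

**Step 2: Smoothing.** Let $\lambda_k=k^{-5/3}$ and $\bar U_k(Z)=\mathbb E\,U_k(Z+\lambda_kg)$, where $g$ is a fresh standard Gaussian. For $j=1,2,3$, the derivatives of $\bar U_k$ of order $j$ are $O(k^{3/2}\lambda_k^{1-j})$.

Suppose $Y_k=Z$ with $\|Z-Z^*\|\le\varepsilon_k$. Taylor expansion at $\Phi_k(Z)$ and Lemma C.4 give
$$\big|\mathbb E_k\bar U_{k+1}(Y_{k+1})-\mathbb E\,\bar U_{k+1}(\Psi_k(Z))\big|\le Ck^{3/2}\Big(k^{-3}+\frac{k^{-5}}{\lambda_k}+\frac{k^{-6}}{\lambda_k^2}\Big)\le Ck^{-7/6}.$$
Also,
$$\mathbb E\|\Psi_k(Z+\lambda_kg)-\Psi_k(Z)-\lambda_{k+1}g\|=O(\lambda_k/k).$$
Using $U_k=\chi_k\,\mathbb E[U_{k+1}\circ\Psi_k]$ and Step 1, we obtain
$$\mathbb E\,\bar U_{k+1}(\Psi_k(Z))\le\bar U_k(Z)+\mathbb P(\lambda_k\|g\|>\varepsilon_k)+Ck^{1/2}\lambda_k\le\bar U_k(Z)+Ck^{-7/6}.$$

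**Step 3: Summation.** We have shown that, for large $k$, whenever $\|Y_k-Z^*\|\le\varepsilon_k$,
$$\mathbb E_k\bar U_{k+1}(Y_{k+1})\le\bar U_k(Y_k)+Ck^{-7/6}.$$
Sum this up to the first exit time, using $\bar U_k\ge0$ and $\bar U_{n+1}=1$. This gives
$$\mathbb P\big(\|Y_k-Z^*\|\le\varepsilon_k\text{ for }K\le k\le n\big)\le\mathbb E\,\bar U_K(Y_K)+CK^{-1/6}.$$
As $n\to\infty$, the first term on the right tends to zero by Lemma C.5 and dominated convergence. The resulting events increase with $K$ and have probability at most $CK^{-1/6}$. Hence they all have probability zero. $\square$

**Proof of Theorem 4.3:** Suppose $\limsup(\log t)\,\mathrm{Gap}_G(x_t,y_t)<c$. Lemma C.2 and (10) give
$$\limsup(\log t)\|Z_t-Z^*\|\le Cc,$$
where $C$ depends only on $G$. For small enough $c$, this implies $\|Y_k-Z^*\|\le\varepsilon_k$ for all large $k$. By Lemma C.6, that event has probability zero. $\square$

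## D PROOF OF THEOREM 4.4

Let $x^s$ and $v^s$ be the max player's equilibrium policy and the value of $G^s$. Put $p_1=p$ and $p_2=1-p$. Under equilibrium play, the max player's tokens have law
$$\nu^*(s,a,r,s')=p_s\,x^s_a\,(v^s)^r(1-v^s)^{1-r}\,p_{s'} .$$

For each piece $F_i$ in Lemma C.1, the map $F_i(\nu^*)-x^1$ is analytic in $(p,x^1,v^1,x^2,v^2)$. It does not vanish identically, because at $p=0$ the law $\nu^*$ does not depend on $x^1$. Its zero set is therefore null. By Lemma C.2, for almost every game,
$$c_0:=\min_i\|F_i(\nu^*)-x^1\|>0 .$$

Let $\gamma=\limsup\mathrm{Gap}_{G^{s_{t+1}}}(x_t,y_t)$. By Lemma C.2, both policies are within $C\gamma+o(1)$ of the equilibrium of the current state. The strong law for martingale differences gives $\limsup\|\nu_t-\nu^*\|\le C\gamma$ almost surely. Part 2 of Lemma C.1 then gives
$$\limsup\|x_t-F(\nu^*,w_t)\|\le C\gamma .$$
Along the infinitely many times with $s_{t+1}=1$, we also have $\|x_t-x^1\|\le C\gamma+o(1)$. Hence $c_0\le C\gamma$, with a deterministic constant $C$. $\square$

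## E AUXILIARY LEMMAS

**Lemma E.1 (Strict complementarity; Bohnenblust et al., 1950)** *Every zero-sum matrix game has an equilibrium $(x^\circ,y^\circ)$ such that $x_a^\circ>0$ if and only if $(Gy^\circ)_a=v^*$, and $y_b^\circ>0$ if and only if $(G^\top x^\circ)_b=v^*$.*

**Lemma E.2 (Lévy's extension of Borel–Cantelli; Williams, 1991, §12.15)** *Let the events $E_t$ be adapted to a filtration $(\mathcal F_t)$, and put $\pi_t=\mathbb P(E_t\mid\mathcal F_{t-1})$. Almost surely on the event $\sum_t\pi_t=\infty$,*
$$\frac{\sum_{s\le t}\mathbf 1_{E_s}}{\sum_{s\le t}\pi_s}\longrightarrow1 .$$
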